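# Kernel Choice over All Covariances: Sharp Sample Complexity for the Generalized MMD and the Hard-Margin SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized maximum mean discrepancy (MMD) compares two distributions using the best kernel in a family, and a support vector machine (SVM) can choose its kernel in the same way. For radial kernels on $\mathbb R^d$ with an unrestricted covariance matrix, existing theory requires about $d^2$ samples, one per parameter. We determine the true requirement. First, the generalized MMD over all Gaussian kernels and their mixtures is estimated at the rate $\sqrt{d/n}$ for all distributions, and this rate is minimax optimal. Second, an SVM that learns its covariance attains the Bayes risk of any fixed low-dimensional problem hidden in $\mathbb R^d$ as soon as $n/d\to\infty$. Third, we find the sample complexity of classification at margin $\rho$, up to logarithmic factors, for every radial kernel that is positive definite in all dimensions. It is $d/\rho+1/\rho^2$ for the Gaussian kernel and $\min\{d/\rho^2,\ d^2+1/\rho^2\}$ for every other one. The upper bounds that are linear in $d$ extend to kernels on learned features, with $d$ replaced by the pseudo-dimension of a single scalar output.

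## 1 Introduction

A bounded measurable kernel $k$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, represents a probability measure $\mathbb P$ by $\mathbb Pk=\int k(\cdot,x)\,d\mathbb P(x)$. The resulting distance $\gamma_k(\mathbb P,\mathbb Q)=\|\mathbb Pk-\mathbb Qk\|_{\mathcal H_k}$ is the MMD. Since it depends heavily on $k$, Sriperumbudur et al. [20] proposed the *generalized MMD* over a family $\mathcal K$,

$$\gamma(\mathbb P,\mathbb Q)=\sup_{k\in\mathcal K}\gamma_k(\mathbb P,\mathbb Q).\tag{1}$$

They related it to learning the kernel of a Parzen classifier or of a hard-margin SVM. They also showed that its empirical estimate has error of order $\sqrt{\operatorname{Pdim}(\mathcal K)/n}$, where Pdim is the pseudo-dimension. This settles the choice of a single bandwidth.

A single bandwidth cannot discard irrelevant directions or compensate for units and correlations. For that one needs the family

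$$k_A(x,y)=\exp\big(-\tfrac12\|A(x-y)\|^2\big),\qquad A\in\mathbb R^{d\times d},\tag{2}$$

for which (1) is invariant under all invertible affine maps of the data. Learning $A$ is how kernel machines learn features [7, 16], and (2) composed with a neural network underlies deep MMD critics and tests [13, 14].

The pseudo-dimension of (2) is $d(d+1)/2$. Accordingly, [20, 25] give the rate $d/\sqrt n$ for the generalized MMD. Srebro and Ben-David [19] show that $d^2+1/\rho^2$ samples, up to logarithms, suffice for classification at margin $\rho$. To our knowledge these are the best distribution-free bounds for (2). Other analyses restrict the problem to diagonal or low-rank matrices [19, 26], finite dictionaries [8], averages of one-dimensional kernels [10], or metrics of bounded norm on bounded data [23]. We impose no such restriction, and prove matching upper and lower bounds.

| | Earlier upper bound | True order |
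|---|---|---|
| Error in estimating $\gamma$, for $n\ge d$ | $d/\sqrt n$ | $\sqrt{d/n}$ |
| Samples at margin $\rho$, Gaussian kernel | $d^2+\rho^{-2}$ | $d/\rho+\rho^{-2}$ |
| Samples at margin $\rho$, other radial kernels | $d^2+\rho^{-2}$ | $\min\{d/\rho^2,\ d^2+\rho^{-2}\}$ |

The last two rows ignore logarithmic factors.

**Estimating the generalized MMD:** In Section 2, we show that choosing a whole covariance matrix costs no more samples than choosing one hyperplane. Random Fourier features [17] write $k_A$ as an average of cosines of one linear form. This does not give a bound, because such cosines have infinite pseudo-dimension. We instead write $k_A$ as an average of Bessel kernels in *five* linear forms, whose oscillations decay fast enough to be controlled. Representations of this kind go back to Schoenberg [18] and are used for simulation and fast summation [12, 15]. What is new is their use to bound the complexity of kernel choice.

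**Classifiability in high dimension:** It is observed in [20] that characteristic kernels are needed to attain the Bayes risk. In Section 3, we show that kernel choice retains this guarantee when the relevant variables are hidden among $o(n)$ arbitrary others.

**The margin and the shape of the kernel:** In Section 4, we study the SVM with a learned covariance. The answer depends on the radial profile, and the Gaussian is the only profile with the smaller complexity. The reason is that a Gaussian kernel classifier with margin $\rho$ can be evaluated from about $1/\rho$ linear measurements of its input. The usual random projection arguments [3] use about $1/\rho^2$ dimensions.

All proofs are in the appendix. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

## 2 The Generalized MMD over All Covariances

We work in a setting that includes both (2) and kernels on learned features.

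**Definition 1** (Feature class). *A feature class $\mathcal G$ is a set of measurable maps $g:M\to\mathbb R^p$. Its index $V$ is the pseudo-dimension of the class of scalar functions*

$$\mathcal D=\{(x,y)\mapsto w^T(g(x)-g(y)):\ w\in\mathbb R^p,\ g\in\mathcal G\}.$$

*We write $\mathcal K_{\mathcal G}$ for the family of all mixtures of the kernels $k_A(g(x),g(y))$, where $g\in\mathcal G$ and $A\in\mathbb R^{p\times p}$.*

We assume that $1\le V<\infty$ and that the suprema below are measurable. The main case is the identity map of $\mathbb R^d$. There $V=d$, measurability follows from continuity in $A$, and we denote the family by $\mathcal K_d$.

The family $\mathcal K_d$ is closed under mixtures, products and linear maps of the input. It contains the normalized Laplacian, Matérn and inverse multiquadric kernels in every Mahalanobis metric. It also contains $\exp(-\|A(x-y)\|_q^q)$ for $0<q\le2$ and matrices $A$ with any number of rows.

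For a second example, let $\mathcal G$ consist of all selections of $s$ out of $d$ coordinates. Then $V\le Cs\log(ed/s)$, although a full $s\times s$ covariance is learned as well.

Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Following [20, 25], the *Rademacher chaos complexity* of $\mathcal K$ at points $x_1,\dots,x_n$ is

$$U_n(\mathcal K)=\mathbb E\sup_{k\in\mathcal K}\Big|\frac1n\sum_{i<j}\xi_i\xi_jk(x_i,x_j)\Big|.$$

The following is the main result of this section. In it, $\mathbb P_m$ and $\mathbb Q_n$ are the empirical measures of i.i.d. samples.

**Theorem 2** (Linear complexity). *For all points $x_1,\dots,x_n$, we have $U_n(\mathcal K_{\mathcal G})\le CV$. Consequently, for all $\mathbb P$ and $\mathbb Q$, with probability at least $1-\delta$,*

$$\sup_{k\in\mathcal K_{\mathcal G}}\big|\gamma_k(\mathbb P_m,\mathbb Q_n)-\gamma_k(\mathbb P,\mathbb Q)\big|\le C\sqrt{\frac{V+\log(2/\delta)}{\min(m,n)}}.\tag{3}$$

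*The same bound holds for $|\gamma(\mathbb P_m,\mathbb Q_n)-\gamma(\mathbb P,\mathbb Q)|$.*

No moments are assumed, and the bound does not involve the norm, rank or condition number of $A$. For $\mathcal K_d$, it yields an affine-invariant homogeneity test that detects $\gamma(\mathbb P,\mathbb Q)\ge\varepsilon$ from $O(d/\varepsilon^2)$ samples, without splitting the data. No procedure improves on this order.

**Theorem 3** (Optimality). *Let $\mathcal K=\mathcal K_d$ and $\varepsilon=c\sqrt{\min\{1,d/\min(m,n)\}}$. Every test of $\mathbb P=\mathbb Q$ against $\gamma(\mathbb P,\mathbb Q)\ge2\varepsilon$ errs with probability at least $2/5$ on some pair of distributions. Likewise, every estimator of $\gamma$ has error at least $\varepsilon$ with probability at least $2/5$ on some pair.*

## 3 Learned Covariances and the Bayes Risk

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$, and let $\mathcal R(f)=\mathbb E(1-Yf(X))_+$ be the hinge risk. Let $\hat f$ minimize the empirical hinge risk, to within $\sqrt{d/n}$, over all matrices $A$ and all $f\in\mathcal H_{k_A}$ of norm at most $B$, where $B\ge1$.

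**Corollary 4** (Bayes risk when $n\gg d$). *For every distribution,*

$$\mathbb E\,\mathcal R(\hat f)\le\inf_{A,\ \|f\|_{\mathcal H_{k_A}}\le B}\mathcal R(f)+CB\sqrt{d/n}.\tag{4}$$

*Consider a sequence of problems with $n/d\to\infty$. Suppose that in each of them $Y$ is independent of $X$ given $TX$, for some unknown $T\in\mathbb R^{q\times d}$, where $q$ and the law of $(TX,Y)$ are fixed. If $B=(n/d)^{1/4}$, then the expected misclassification probability of $\operatorname{sign}\hat f$ converges to the Bayes risk.*

The algorithm is not told $q$ and places no penalty on $A$. The remaining variables may be dependent, heavy-tailed and arbitrarily scaled. The same argument with the pseudo-dimension bound requires $n/d^2\to\infty$.

## 4 The Hard-Margin SVM with a Learned Covariance

By Schoenberg's theorem [18], the continuous normalized radial kernels that are positive definite in all dimensions are $\varphi(\|x-y\|^2)$, where

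$$\varphi(t)=\int_{[0,\infty)}e^{-\sigma t/2}\,d\nu(\sigma)$$

for a probability measure $\nu$. We exclude the constant kernel $\nu=\delta_0$, and call $\varphi$ *Gaussian* if $\nu$ is a point mass.

Let $\mathcal F_\varphi$ be the union of the RKHS unit balls of the kernels $\varphi(\|A(g(x)-g(y))\|^2)$, over all $A$ and all $g\in\mathcal G$. A hard-margin SVM that selects one of these kernels reaches margin $\rho$ exactly when some $f\in\mathcal F_\varphi$ has $Y_if(X_i)\ge\rho$ for all $i$. For the identity feature map on $\mathbb R^d$, define

$$D_\varphi(\rho)=\begin{cases}d/\rho+1/\rho^2&\text{if }\varphi\text{ is Gaussian},\\ \min\{d/\rho^2,\ d^2+1/\rho^2\}&\text{otherwise.}\end{cases}\tag{5}$$

For a general feature class, set $D_\varphi(\rho)=V/\rho+1/\rho^2$ if $\varphi$ is Gaussian, and $D_\varphi(\rho)=V/\rho^2$ otherwise.

**Theorem 5** (Margin bound). *Let $0<\rho\le1$. For every distribution of $(X,Y)$, with probability at least $1-\delta$ over an i.i.d. sample of size $n$, all $f\in\mathcal F_\varphi$ satisfy*

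$$\Pr(\operatorname{sign}f(X)\ne Y)\le\frac2n\,\#\{i:Y_if(X_i)<\rho\}+C\,\frac{D_\varphi(\rho)\log^7(2n/\rho)+\log(1/\delta)}n.\tag{6}$$

A union bound over $\rho=2^{-j}$ allows the margin to depend on the data. Thus a hard-margin Gaussian SVM $f_{\rm svm}$ has error $O\big((d\|f_{\rm svm}\|+\|f_{\rm svm}\|^2)/n\big)$ up to logarithms, however its covariance was chosen. The next result shows that both cases of (5) are exact.

**Theorem 6** (Matching lower bound). *Take the identity feature map on $\mathbb R^d$, with $d\ge2$. For each $\varphi$ there is $c_\varphi>0$ such that the following hold for $0<\rho\le c_\varphi$.*

*(i) There is a set of at least $c_\varphi D_\varphi(\rho)$ points on which $\mathcal F_\varphi$ realizes every labeling with margin $\rho$.*

*(ii) For every $n$ and every learning rule, there is a distribution that some $f\in\mathcal F_\varphi$ separates with margin $\rho$, and on which the rule has expected error at least $c_\varphi\min\{1,D_\varphi(\rho)/n\}$.*

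At constant margin, every profile has complexity $d$. For $\rho\le1/d$, every profile has complexity $1/\rho^2$, which is the classical bound for a fixed kernel. Between these regimes the profiles differ: at $\rho=d^{-1/2}$, the Gaussian has complexity $d^{3/2}$ and the Laplacian has complexity $d^2$.

As in [20], our SVM has no offset. This matters, because adding an offset to the Gaussian amounts to taking $\nu=(\delta_0+\delta_1)/2$, which falls under the second case of (5).

## 5 Conclusions

We have determined the statistical cost of learning the covariance of a radial kernel, and found that it is not given by the number of parameters. The generalized MMD over all covariances needs only linearly many samples. For margin classification there are exactly two behaviors, and the Gaussian kernel is characterized by having the smaller complexity. The MMD bounds are sharp up to constants, while the margin bounds leave a logarithmic gap. The upper bounds are uniform over kernels, so they apply to the output of any optimizer. We have not addressed the computational cost of finding the best covariance.

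## A Proofs

### A.1 Proof of Theorem 2

We use two standard results. Let $\pi$ be the uniform distribution on the pairs $(x_i,x_j)$ with $i<j$, and let $\mathcal N_2$ denote covering numbers in $L_2(\pi)$.

First, a class $\mathcal B$ of kernels bounded by one satisfies

$$U_n(\mathcal B)\le1+C\int_0^2\log\mathcal N_2(\mathcal B,\epsilon)\,d\epsilon\tag{7}$$

by [9, Corollary 5.1.8]; see also [20, Lemma 8]. Second, a class of functions bounded by $2$, with pseudo-dimension at most $V$, has $\log\mathcal N_2(\epsilon)\le CV\log(C/\epsilon)$ for $\epsilon\le2$ [22, Theorem 2.6.7].

**Lemma 7.** *Let $\Omega(t)=3(\sin t-t\cos t)/t^3$, with $\Omega(0)=1$.*

*(i) If $W$ has five independent $N(0,\Sigma)$ rows, then $\mathbb E\,\Omega(\|Wz\|)=e^{-z^T\Sigma z/2}$ for all $z$.*

*(ii) For $u,v\in\mathbb R^5$, we have $|\Omega(\|u\|)-\Omega(\|v\|)|\le42\sum_{a=1}^5|\arctan u_a-\arctan v_a|$.*

*Proof.* Let $\theta$ be uniform on the unit sphere of $\mathbb R^5$. Its first coordinate has density $\frac34(1-s^2)$ on $[-1,1]$, which gives $\mathbb E\cos(\theta^Tu)=\Omega(\|u\|)$. For each fixed $\theta$, we have $W^T\theta\sim N(0,\Sigma)$. Averaging $\cos(\theta^TWz)$ in the two possible orders proves (i).

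The same representation gives $|\Omega|\le1$ and $|\Omega'|\le1$. Moreover,

$$\Omega'(t)=\frac{3\sin t}{t^2}-\frac{9(\sin t-t\cos t)}{t^4},$$

so $|\Omega'(t)|\le21/t^2$ for $t\ge1$. Hence $|\Omega'(t)|\le42/(1+t^2)$ for all $t\ge0$. The $a$-th partial derivative of $\Omega(\|u\|)$ is therefore at most $42/(1+u_a^2)$ in absolute value. Changing one coordinate at a time proves (ii). □

*Proof of Theorem 2:* Let $\mathcal B$ consist of the kernels $\Omega(\|W(g(x)-g(y))\|)$, with $W\in\mathbb R^{5\times p}$ and $g\in\mathcal G$. By Lemma 7(i), every $k\in\mathcal K_{\mathcal G}$ is an average of members of $\mathcal B$. The chaos is linear in $k$, so $U_n(\mathcal K_{\mathcal G})\le U_n(\mathcal B)$.

The class $\arctan\circ\,\mathcal D$ is bounded by $2$ and has pseudo-dimension at most $V$. Take a cover of it of radius $\epsilon/420$, and group the members of $\mathcal B$ by the cover elements nearest to their five coordinates. By Lemma 7(ii), each group has diameter at most $\epsilon$. Thus $\log\mathcal N_2(\mathcal B,\epsilon)\le CV\log(C/\epsilon)$, and (7) gives $U_n(\mathcal B)\le CV$.

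Since $k(x,x)=1$, Jensen's inequality now yields

$$\mathbb E\sup_{k\in\mathcal K_{\mathcal G}}\Big\|\frac1n\sum_i\xi_ik(\cdot,x_i)\Big\|_{\mathcal H_k}\le\sqrt{\frac{1+2U_n(\mathcal K_{\mathcal G})}n}\le C\sqrt{\frac Vn}.\tag{8}$$

By symmetrization, $Z=\sup_k\gamma_k(\mathbb Q_n,\mathbb Q)$ has mean at most $C\sqrt{V/n}$. Replacing one observation changes $Z$ by at most $2/n$. By McDiarmid's inequality, $Z\le\mathbb EZ+\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta/2$. The same argument applies to $\mathbb P_m$, and the triangle inequality gives (3). □

### A.2 Proof of Theorem 3

We use the spiked covariance argument of [5]. By symmetry, assume $m\le n$. Put $\theta^2=\frac18\min\{1,d/m\}$, $\mathbb Q=N(0,I)$ and $\mathbb P_v=N(0,I+\theta vv^T)$, where $v$ is uniform on $\{\pm d^{-1/2}\}^d$.

The function $e^{-(v^Tx)^2/2}$ has norm one in the RKHS of $k_A$ with $A=vv^T$. Therefore

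$$\gamma(\mathbb P_v,\mathbb Q)\ge2^{-1/2}-(2+\theta)^{-1/2}\ge\theta/11.$$

Let $v'$ be an independent copy of $v$. A Gaussian integral gives

$$1+\chi^2\big(\mathbb E_v\mathbb P_v^{\otimes m},\mathbb Q^{\otimes m}\big)=\mathbb E\big(1-\theta^2(v^Tv')^2\big)^{-m/2}\le\mathbb E\,e^{m\theta^2(v^Tv')^2}\le\Big(1-\frac{2m\theta^2}d\Big)^{-1/2}\le\frac2{\sqrt3}.$$

The second inequality holds because $v^Tv'$ is sub-Gaussian with variance proxy $1/d$. The total variation distance is thus below $1/5$.

The second sample has the same law under both hypotheses, so the two error probabilities of any test sum to at least $4/5$. Take $\varepsilon=\theta/22$. The claim about estimators follows by thresholding the estimate at $\varepsilon$. □

### A.3 Proof of Corollary 4

By (8), the functions available to the algorithm have Rademacher average at most $CB\sqrt{d/n}$. The hinge loss is 1-Lipschitz, so symmetrization and contraction give (4).

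The available functions include $f_0(Tx)$ for every $f_0$ of norm at most $B$ in the standard Gaussian RKHS on $\mathbb R^q$. This RKHS is dense in $L_1$ of the law of $TX$ [21, Theorem 4.63]. Since $B\to\infty$, the infimum in (4) tends to the Bayes hinge risk of $(TX,Y)$. By conditional independence, this is also the Bayes hinge risk of $(X,Y)$.

Finally, $B\sqrt{d/n}\to0$, and the excess hinge risk dominates the excess misclassification probability [21, Theorem 2.31]. □

### A.4 Proof of Theorem 5

Let $\tau_\rho$ denote truncation to $[-\rho,\rho]$. Let $\mathcal N(N)$ be the largest, over sets of $N$ points, of the number of sup-norm balls of radius $\rho/5$ needed to cover $\tau_\rho\circ\mathcal F_\varphi$ on those points.

Write $\mathrm{er}(f)$ for the left side of (6), and $\widehat{\mathrm{er}}(f)$ for the fraction of the sample with $Y_if(X_i)<\rho$. Bartlett [4, Theorem 6] shows that

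$$\Pr\Big(\exists f:\ \mathrm{er}(f)-\widehat{\mathrm{er}}(f)>t\sqrt{\mathrm{er}(f)}\Big)\le4\,\mathcal N(2n)\,e^{-t^2n/4}.$$

Outside this event, $\mathrm{er}(f)\le2\,\widehat{\mathrm{er}}(f)+t^2$. It therefore suffices to prove

$$\log\mathcal N(N)\le CD_\varphi(\rho)\log^7(2N/\rho).\tag{9}$$

We need three lemmas. The first is the perceptron argument, which was applied to covering numbers in [27].

**Lemma 8.** *Suppose $k(x,x)=1$ and $\|f_0\|_{\mathcal H_k}\le1$. For every finite set of points and every $\epsilon>0$, there is $f=\sum_{j=1}^s\alpha_jk(\cdot,y_j)$, with centers $y_j$ in the set, such that*

$$s\le\epsilon^{-2},\qquad|\alpha_j|=\epsilon,\qquad\|f\|_{\mathcal H_k}\le2,\tag{10}$$

*and $|f-f_0|\le\epsilon$ on the set.*

*Proof.* Start from $f=0$. While some point $x$ has $|f_0(x)-f(x)|>\epsilon$, add $\epsilon\operatorname{sign}(f_0(x)-f(x))\,k(\cdot,x)$ to $f$. Each step lowers $\|f_0-f\|^2$ by more than $\epsilon^2$. □

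In the next two lemmas, $k(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^p$, with RKHS $\mathcal H$. For any origin and any orthonormal coordinates, the functions $e^{-\|z\|^2/2}z^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $\mathcal H$ [21, Theorem 4.42]. Hence, for $f=\sum_j\alpha_jk(\cdot,y_j)$ and any $x$,

$$F_x(b):=\sum_j\alpha_je^{-\|y_j-x\|^2/2+b^T(y_j-x)}=\sum_\beta f_\beta\frac{b^\beta}{\sqrt{\beta!}},\qquad\sum_\beta f_\beta^2=\|f\|^2_{\mathcal H}.\tag{11}$$

Indeed, $F_x(b)=e^{\|b\|^2/2}f(x+b)$ for real $b$, and the expansion extends to $b\in\mathbb C^p$ because both sides are entire. In particular, $F_x(0)=f(x)$ and $\nabla F_x(0)=\nabla f(x)$.

For a subspace $S\subset\mathbb R^p$, let $P_S$ and $P_\perp$ be the orthogonal projections onto $S$ and $S^\perp$. The next lemma uses an energy increment argument in the manner of [11].

**Lemma 9** (Few directions carry the gradient). *Let $\|f\|_{\mathcal H}\le2$, and let $r\ge3$ be an integer. There is a subspace $S$ of dimension at most $2r$ such that, for all $x\in\mathbb R^p$,*

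$$\|P_\perp\nabla f(x)\|\le C\sqrt{\log r}\,\big(|f(x)|+r^{-1/2}\big).$$

*Proof.* Let $f_S$ be the projection of $f$ onto the closed span of $\{k(\cdot,v):v\in S\}$, and put $t=\|P_\perp x\|$. For $v\in S$, we have $k(x,v)=e^{-t^2/2}k(P_Sx,v)$. So $k(\cdot,x)$ projects to $e^{-t^2/2}k(\cdot,P_Sx)$, and

$$f_S(x)=e^{-t^2/2}f(P_Sx).\tag{12}$$

Start from $S=\{0\}$. Adjoin two vectors to $S$ whenever doing so raises $\|f_S\|^2$ by more than $4/r$. This process stops after fewer than $r$ steps.

Given $x$ and a unit vector $e$, let $S'=S+\operatorname{span}(x,e)$. On $S'$, the function $f-f_S$ agrees with $f_{S'}-f_S$, whose norm is at most $2/\sqrt r$. Evaluation at $x$ and differentiation at $x$ along $e$ are functionals of norm one, and both depend only on values on $S'$. Therefore

$$|(f-f_S)(x)|\le2/\sqrt r,\qquad\|\nabla(f-f_S)(x)\|\le2/\sqrt r.$$

By (12), $\|P_\perp\nabla f_S(x)\|=t|f_S(x)|$. If $t\le\sqrt{\log r}$, this is at most $\sqrt{\log r}\,(|f(x)|+2/\sqrt r)$. Otherwise it is at most $2te^{-t^2/2}\le2\sqrt{(\log r)/r}$. □

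We now construct a random approximation to a function $f=\sum_j\alpha_jk(\cdot,y_j)$ satisfying (10), where $\epsilon\le1/100$. Set

$$\ell=\log(1/\epsilon),\quad\Delta=4\sqrt\ell,\quad R=C_1\ell^{3/2},\quad r=\lceil C_2\ell^3/\epsilon\rceil,\quad h=e^{-C_3R^2},$$

where $C_1,C_2,C_3$ are large absolute constants, chosen in this order.

*Anchors.* Draw $R'$ uniformly from $[R,2R]$, and order the centers uniformly at random. The anchor $c_j$ of $y_j$ is the first center within distance $R'$ of $y_j$. This is the random partition of [6].

*Measurements.* Take $S$ from Lemma 9. Independently of the anchors, let $W\in\mathbb C^{r\times p}$ have i.i.d. circular complex Gaussian entries of variance $1/r$. Put $Lz=(P_Sz,WP_\perp z)$. Using an orthonormal basis of $S$, the vector $Lz$ has at most $4r$ real coordinates. Complex entries, which are also used to sketch polynomial kernels in [24], will make the monomials in (11) orthogonal.

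*Rounding.* Obtain $[Lz]$ by truncating each real coordinate of $Lz$ to $[-6R,6R]$ and rounding it down to a multiple of $h$.

*Approximation.* Define $J(x)=\{j:\|[L(x-y_j)]\|\le3\Delta\}$ and

$$E_j(x)=-\tfrac12\|L(x-c_j)\|^2+\big(L(y_j-c_j)\big)^*L(x-c_j)-\tfrac12\|y_j-c_j\|^2.$$

The last term is the true squared distance, not its projection. Let $\hat E_j(x)$ be the same expression computed from $[L(x-c_j)]$, $[L(y_j-c_j)]$, and $\|y_j-c_j\|^2$ rounded down to a multiple of $h$. Finally, put

$$\tilde f(x)=\operatorname{Re}\sum_{j\in J(x)}\alpha_je^{\hat E_j(x)}.$$

**Lemma 10.** *For each fixed $x$, with probability at least $0.9$, we have $|\tilde f(x)-f(x)|\le|f(x)|/20+2\epsilon$.*

*Proof.* We may assume $s\ge1$.

*Step 1: nearby centers share an anchor.* Let $y$ be the first center in the random order with $\|y-x\|\le R'+8\Delta$, if there is one. If $\|y-x\|\le R'-8\Delta$, then $y$ is the anchor of every center within $8\Delta$ of $x$.

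Suppose instead that this inequality fails and that $y$ is the $i$-th nearest center to $x$. Then its distance from $x$ is within $8\Delta$ of $R'$, and it precedes the $i-1$ nearer centers. This has probability at most $16\Delta/(Ri)$. The sum over $i$ is at most $16\Delta(1+\log s)/R$, which is at most $0.01$ for large $C_1$.

From now on, fix anchors such that all centers within $8\Delta$ of $x$ have a common anchor $c$. If there are no such centers, put $c=x$. Then $u=x-c$ satisfies $\|u\|\le3R$.

*Step 2: selection and rounding.* For a fixed real vector $z$, we have $\|Lz\|^2=\|P_Sz\|^2+\lambda_z\|P_\perp z\|^2$, where $\lambda_z$ is an average of $r$ independent standard exponentials. Hence, except with probability $4se^{-r/10}\le0.01$,

$$\tfrac12\|z\|\le\|Lz\|\le2\|z\|\qquad\text{for all }z\in\{x-y_j,\ y_j-c_j:\ j\le s\}.$$

This set includes each $x-c_j$, because anchors are centers.

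On this event, $J(x)$ contains every $j$ with $\|x-y_j\|\le\Delta$, and contains only indices with $\|x-y_j\|\le8\Delta$. For $j\in J(x)$, it follows that $c_j=c$, that no coordinate entering $\hat E_j(x)$ is truncated, and that

$$|E_j(x)|\le44R^2,\qquad|\hat E_j(x)-E_j(x)|\le CR\sqrt r\,h.$$

Since $\sum_j|\alpha_j|\le1/\epsilon$, replacing $\hat E_j$ by $E_j$ changes $\tilde f(x)$ by at most $\epsilon$ when $C_3$ is large.

*Step 3: an exact formula.* Let $b=L^*Lu-u\in\mathbb C^p$. The number $u^Tb=\|Lu\|^2-\|u\|^2$ is real. For $c_j=c$, expanding the definition of $E_j$ gives

$$E_j(x)=-\tfrac12\|y_j-x\|^2+b^T(y_j-x)+\tfrac12u^Tb.$$

By (11), on the event of Step 2,

$$\sum_{j\in J(x)}\alpha_je^{E_j(x)}=e^{u^Tb/2}\big(f(x)+Z_1+Z_2-Z_3\big).\tag{13}$$

Here $Z_1=b^T\nabla f(x)$, $Z_2$ collects the terms of $F_x(b)$ of degree at least two, and

$$|Z_3|\le\bar Z_3:=\sum_{j:\ \|y_j-x\|>\Delta}|\alpha_j|\,\big|e^{-\|y_j-x\|^2/2+b^T(y_j-x)}\big|.$$

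*Step 4: the law of $b$.* If $P_\perp u=0$, then $b=0$ and the bounds of Step 5 hold trivially. Otherwise let $e=P_\perp u/\|P_\perp u\|$ and $\lambda=\|We\|^2$. Conditioning on $We$ shows that

$$b=ae+t\zeta,\qquad a=(\lambda-1)\|P_\perp u\|,\qquad t=\|P_\perp u\|\sqrt{\lambda/r},$$

where $\zeta$ is a standard complex Gaussian vector on $(S+\mathbb Re)^\perp$, independent of $\lambda$.

By Chebyshev's inequality, $|\lambda-1|\le10/\sqrt r$ with probability at least $0.99$. Fix such a $\lambda$. Then

$$|a|,\ t\le\eta:=30R/\sqrt r,\qquad|u^Tb|\le3R\eta.$$

*Step 5: the three errors.* For the linear term, $\mathbb E_\zeta|Z_1|^2\le\eta^2\|P_\perp\nabla f(x)\|^2$.

For $Z_2$, use coordinates adapted to $\mathbb Re$, $(S+\mathbb Re)^\perp$ and $S$. The last group of coordinates of $b$ vanishes, and the monomials $\zeta^\beta/\sqrt{\beta!}$ are orthonormal. For $\eta\le1/8$, the Cauchy–Schwarz inequality gives

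$$\mathbb E_\zeta|Z_2|^2=\sum_\beta\Big|\sum_{i:\ i+|\beta|\ge2}f_{(i,\beta,0)}\frac{a^it^{|\beta|}}{\sqrt{i!}}\Big|^2\le\|f\|^2_{\mathcal H}\sum_{q\ge2}\eta^{2q}\le8\eta^4.$$

For a real vector $v$ with $\|v\|\ge\Delta$, we have $\mathbb E_\zeta|e^{b^Tv}|\le e^{\eta\|v\|+\eta^2\|v\|^2/4}\le e^{\|v\|^2/4}$. Hence $\mathbb E_\zeta\bar Z_3\le\epsilon^{-1}e^{-\Delta^2/4}=\epsilon^3$.

By Markov's inequality and Lemma 9, with probability at least $0.97$,

$$|Z_1|+|Z_2|+\bar Z_3\le C\eta\sqrt{\log r}\,|f(x)|+C\eta\sqrt{(\log r)/r}+C\eta^2+100\epsilon^3.\tag{14}$$

Now $\eta^2\le900C_1^2\epsilon/C_2$ and $\log r\le C\ell\log C_2$. As $C_2\to\infty$, each of the quantities

$$R\eta,\qquad\eta\sqrt{\log r},\qquad\epsilon^{-1}\eta\sqrt{(\log r)/r},\qquad\epsilon^{-1}\eta^2$$

therefore tends to zero, uniformly in $\epsilon\le1/100$. Also $100\epsilon^3\le\epsilon/100$. For large $C_2$, (14) thus shows that (13) is within $|f(x)|/20+\epsilon$ of $f(x)$. Rounding adds at most $\epsilon$, and the failure probabilities sum to at most $0.06$. □

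*Proof of Theorem 5:* We prove (9). Fix $x_1,\dots,x_N\in M$.

*Gaussian profile.* The scale of $\nu$ can be absorbed into $A$. Every member of $\mathcal F_\varphi$ then has the form $f_0(Ag(\cdot))$, with $\|f_0\|_{\mathcal H}\le1$. Put $z_i=Ag(x_i)$ and $\epsilon=\rho/100$. Apply Lemma 8 on $\{z_i\}$, followed by Lemma 10. For each $i$, with probability at least $0.9$,

$$|\tilde f(z_i)-f_0(z_i)|\le|f_0(z_i)|/20+4\epsilon\le(|f_0(z_i)|+\rho)/20.$$

If $|f_0(z_i)|\le2\rho$, this is at most $3\rho/20$. Otherwise both values have the same sign and exceed $\rho$ in magnitude. In either case, their truncations differ by less than $\rho/5$. By Hoeffding's inequality, the median of $O(\log2N)$ independent truncated copies has this accuracy at all $N$ points with positive probability.

It remains to count the vectors $(\tilde f(z_i))_{i\le N}$, over all $f_0$, $A$, $g$ and all outcomes of the randomness. Such a vector is determined by two pieces of data.

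- For each of at most $\epsilon^{-2}$ centers, we record its index, its sign, the index of its anchor, and the rounded value of $\|y_j-c_j\|^2\in[0,4R^2]$. This gives at most $(CN^2R^2/h)^{1/\epsilon^2}$ possibilities.
- We record the table of the vectors $[L(z_i-z_{i'})]$. Each of its at most $4r$ real coordinates is a member of $\mathcal D$, evaluated at $N^2$ pairs and compared with $O(R/h)$ thresholds. By Sauer's lemma, each coordinate has at most $(CN^2R/h)^V$ possible tables.

The logarithm of the number of vectors is therefore at most $C(rV+\epsilon^{-2})(\log N+R^2)$. Taking medians multiplies this by $O(\log2N)$. Since $r\le C\ell^3/\rho$, $R^2\le C\ell^3$ and $\ell\le C\log(2/\rho)$, we obtain (9).

*Arbitrary profile.* All the kernels involved belong to $\mathcal K_{\mathcal G}$. If $\mathcal F_\varphi$ fat-shatters $q$ points at scale $\epsilon$, its Rademacher average on those points is at least $\epsilon$. By (8), its fat-shattering dimension at scale $\epsilon$ is thus at most $CV/\epsilon^2$.

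A class bounded by one has sup-norm entropy, at radius $\epsilon$ on $N$ points, at most $C(1+\mathrm{fat}(\epsilon/4))\log^2(2N/\epsilon)$; see [1] and [2, Theorem 12.8]. This gives (9) with $D_\varphi(\rho)$ replaced by $V/\rho^2$.

For the identity feature map, we also need the bound $d^2+\rho^{-2}$. It is due to [19], and we include a short proof. Apply Lemma 8 with $\epsilon=\rho/10$, and round the kernel values down to multiples of $\epsilon^2$. The total error is at most $2\epsilon$. There are at most $(2N+1)^{1/\epsilon^2}$ choices of centers and signs. Since $\varphi$ is strictly decreasing, the rounded Gram matrix is determined by the signs of $O(N^2/\epsilon^2)$ affine functions of $A^TA$. There are at most $(CN^2/\epsilon^2)^{d^2}$ such sign patterns, which completes the proof of (9). □

### A.5 Proof of Theorem 6

We give three constructions.

*Distant points.* Take any $N$ distinct points and $A=tI$. As $t\to\infty$, the Gram matrix tends to $\nu_0\mathbf 1\mathbf 1^T+(1-\nu_0)I$, where $\nu_0=\nu(\{0\})<1$. For large $t$, every labeling is therefore interpolated with squared norm at most $2N/(1-\nu_0)$. So $\lfloor(1-\nu_0)/(2\rho^2)\rfloor$ points are shattered with margin $\rho$.

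For the other two constructions, let $q=\lfloor d/2\rfloor$ and $1\le r\le q$, and let $e_1,\dots,e_d$ be the standard basis. Consider the $qr$ points

$$x_{ab}=e_a+e_{q+b},\qquad a\le q,\quad b\le r,$$

with arbitrary labels $y_{ab}\in\{-1,+1\}$. In both constructions, set $Ae_a=r^{-1/2}\sum_{b\le r}y_{ab}e_b$ for $a\le q$.

*Gaussian profile.* We may assume $\nu=\delta_1$. Set $Ae_{q+b}=e_{q+b}$ and

$$f_0(u)=r^{-1/2}e^{-\|u\|^2/2}\sum_{b\le r}u_bu_{q+b}.$$

By the orthonormal basis used in (11), $\|f_0\|_{\mathcal H}=1$. Moreover, $f_0(Ax_{ab})=y_{ab}/(er)$. Taking $r=\min\{q,\lfloor1/(e\rho)\rfloor\}$ shatters at least $c\min\{d^2,d/\rho\}$ points with margin $\rho$. If $d/\rho>d^2$, then $d/\rho<1/\rho^2$. The larger of this construction and the first one therefore has order $d/\rho+1/\rho^2$.

*Other profiles.* Since $\nu$ is not a point mass, there is $\sigma_0$ such that its restrictions to $[0,\sigma_0]$ and $(\sigma_0,\infty)$ are both nonzero. Write $\varphi=\varphi_1+\varphi_2$ accordingly, and put

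$$\psi(t)=\frac{\varphi_1(t)}{\varphi_1(2)}-\frac{\varphi_2(t)}{\varphi_2(2)}.$$

By the formula for the RKHS of a sum of kernels, $u\mapsto\psi(\|u\|^2)$ has squared norm at most $\sum_i\varphi_i(0)/\varphi_i(2)^2$. This bound does not depend on $d$.

For $t>0$, we have $-\varphi_1'/\varphi_1\le\sigma_0/2<-\varphi_2'/\varphi_2$. Hence $\psi(t)$ has the sign of $t-2$, and $\psi'(2)>0$. By compactness, $\psi(t)/(t-2)$ has a positive lower bound on $[0,4]\setminus\{2\}$.

Now set $Ae_{q+b}=e_b$, so that $\|Ax_{ab}\|^2=2+2y_{ab}/\sqrt r$. After normalization, $\psi(\|Ax\|^2)$ has margin at least $\kappa/\sqrt r$, where $\kappa>0$ depends only on $\varphi$. Taking $r=\min\{q,\lfloor\kappa^2/\rho^2\rfloor\}$ shatters a number of points of order $\min\{d^2,d/\rho^2\}$. The larger of this construction and the first one has order $\min\{d/\rho^2,\ d^2+1/\rho^2\}$. This proves (i).

For (ii), take the shattered set. Its size $N$ is at least two when $c_\varphi$ is small. Put mass $1/(n+1)$ on each of $N'=\min\{N-1,n\}$ of its points, and the remaining mass on another of its points. Assign independent uniform labels to the points. On a point absent from the sample, every rule errs with probability $1/2$. The expected error, averaged over labelings, is therefore at least

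$$\frac{N'}{2(n+1)}\Big(1-\frac1{n+1}\Big)^n\ge\frac{N'}{2e(n+1)}.$$

Some fixed labeling attains this bound, and decreasing $c_\varphi$ if necessary proves (ii). □
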